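# How Far Should a Reinforcement Learner Generalize? A Sharp Bandwidth Test on a Continuum of Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and White extended Arthur's learning automaton to a continuum of actions by spreading each payoff with a kernel of shrinking bandwidth $h_t$. We ask when this automaton learns as fast as its mean ODE predicts. Payoffs are bounded and positive, and their smooth conditional mean has finitely many nondegenerate interior maxima in $[0,1]^d$. The kernel is compactly supported and radially nonincreasing. The bandwidth decreases, is regularly varying with index $-\delta$, $0\le\delta<1/(4d)$, and has $\ell_t=\sum_{i\ge t}h_i/i<\infty$. We prove that regret is almost surely asymptotic to the ODE value $d/(2\log t)$ if and only if $\sum_t\ell_t^d/t=\infty$. When $\delta>0$ the exponent of the rate is random. With a probability strictly between zero and one the ODE rate holds. Otherwise $(\log t)^{2/(d+2)}$ times regret has an explicit positive limit in distribution.

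## 1. INTRODUCTION

An agent with a continuum of actions never tries the same action twice, so he must carry what he learns about one action over to its neighbors. Chen and White (1998, Example 2.2), henceforth CW, model this by adding a kernel to the automaton of Arthur (1993) and Roth and Erev (1995). The agent holds a strength function $S_t$, draws an action $x_t$ from the density $\theta_t$ proportional to $S_t$, receives a payoff $Y_t$, and sets

$$S_{t+1}(x)=S_t(x)+Y_t\,K_{h_t}(x-x_t),\qquad K_h(z)\equiv h^{-d}K(z/h).\tag{1.1}$$

The bandwidth $h_t$ measures how far he generalizes.

The mean ODE of (1.1) is the replicator equation $\dot\theta=\theta\,(q-\int q\theta)$, where $q$ is the expected payoff. Its solution at time $\tau$ is proportional to $S_1e^{\tau q}$. If $\max q=1$, then $t$ trials correspond to $\tau\approx\log t$, and Laplace's method predicts a regret of $d/(2\log t)$. The bandwidth appears nowhere in this prediction. Does it matter?

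CW's Proposition 6.2 treats $d=1$ and $h_t=O(t^{-\delta})$ with $0<\delta<1/4$. It gives no rate. It also assumes that the ODE has a continuous density as a rest point, which requires $q$ to be constant on some interval. We study isolated optimal actions, and find that the bandwidth matters a great deal. Under the assumptions of Section 3, summarized in the abstract, the ODE rate holds almost surely if and only if

$$\sum_t \ell_t^{\,d}/t=\infty,\qquad \ell_t\equiv\sum_{i\ge t}h_i/i .\tag{1.2}$$

For $d=1$ this says $\sum_t h_t(\log t)/t=\infty$.

Every power-law bandwidth fails this test, and then the exponent is left to chance. For $d=1$, the same agent facing the same problem learns at rate $1/\log t$ with positive probability, and at rate $(\log t)^{-2/3}$ otherwise. In the second case, if two actions are optimal, his strategy moves back and forth between them forever.

The reason is as follows. A trial at date $n$ makes nearby trials more likely, these do the same, and so the trial starts a family. The family can travel a distance of order $\ell_n$. The initial strength starts a new family at date $n$ with probability of order $1/n$. Thus (1.2) decides whether some family is bound to reach the optimum. If none does, the agent must wait for ever better families to be started by chance.

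With finitely many actions the automaton has been analyzed by Beggs (2005) and Hopkins and Posch (2005), and Oechssler and Riedel (2001) treat the replicator equation on a continuum. The closest probabilistic work has either selection or smoothing.

If $K$ is a point mass and $Y_t=q(x_t)$, then (1.1) is the disordered Chinese restaurant process of Björnberg, Mailler, Mörters and Ueltschi (2024). Building on Dereich, Mailler and Mörters (2017) and Mailler, Mörters and Senkevich (2021), they show that one table dominates at a typical time, and they identify it through a Poisson limit. The exponent $2/(d+2)$ and the Poisson race in our Section 4 are those of their Weibull case. Their tables do not move, so neither our fast regime nor the test (1.2) arises there.

If payoffs are constant and the boundary is ignored, (1.1) is the recursive kernel predictive scheme. Its weak convergence is studied by Battiston and Cappello (2025) and Hilbert (2026). Christensen, Svardal, Rønneberg and Stoltenberg (2026) use a random genealogy for kernel schemes, as we do. Benjamini, Gurel-Gurevich and Solomyak (2009) study branching random walks with shrinking steps and no selection. We know of no earlier rate for (1.1) with both selection and smoothing.

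Section 2 gives examples. Sections 3 and 4 describe the fast and slow regimes, and Section 5 determines which occurs. Section 6 returns to the examples and Section 7 summarizes. All proofs are in the mathematical appendix.

## 2. EXAMPLES

**Example 2.1: (One Best Action)** Let $d=1$, $q(x)=1-(x-1/2)^2$ and $h_t=t^{-1/5}$. This bandwidth is customary in density estimation and lies in CW's range. How fast does the agent learn to play $1/2$? □

**Example 2.2: (Two Best Actions)** Let $d=1$ and $q(x)=1-(x-1/4)^2(x-3/4)^2$. The ODE settles on a fixed mixture of $1/4$ and $3/4$. Does the agent settle too? □

**Example 2.3: (Slowly Narrowing Generalization)** Let $d$ be arbitrary and $h_t=[\log(t+1)]^{-\gamma}$ with $\gamma>0$. A wide kernel helps the agent to travel, but it also blurs his choice. Which $\gamma$ should he use? □

## 3. BASIC ALGORITHM AND THE FAST REGIME

The action set is $A=[0,1]^d$. For $t=1,2,\dots$ put $C_t=\int_AS_t$ and $\theta_t=S_t/C_t$, and apply (1.1) for $x\in A$. Let $\mathcal F_t$ be the history before $x_t$ is drawn. Our first assumption concerns the data.

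**ASSUMPTION A.1:** $S_1$ is nonrandom, continuous and strictly positive on $A$. Given $\mathcal F_t$, the action $x_t$ has density $\theta_t$. The payoffs satisfy $0<\underline y\le Y_t\le\bar y<\infty$ and $E[Y_t\mid\mathcal F_t,x_t]=q(x_t)$.

The second concerns the expected payoff. Setting its maximum to one is a choice of units.

**ASSUMPTION A.2:** $q\in C^2(A)$ has maximum $1$, attained on a finite set $A^*=\{x_1^*,\dots,x_m^*\}$ of interior points. Each $H_j\equiv-\nabla^2q(x_j^*)$ is positive definite.

The remaining assumptions govern generalization.

**ASSUMPTION A.3:** $K$ is a Lipschitz probability density on $\mathbb R^d$. It vanishes outside the unit ball and is a nonincreasing function of $|z|$.

**ASSUMPTION A.4:** $\{h_t\}$ is nonrandom, positive and nonincreasing, and tends to zero. For some $0\le\delta<1/(4d)$ we have $h_{\lfloor at\rfloor}/h_t\to a^{-\delta}$ for all $a>0$.

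**ASSUMPTION A.5:** $\sum_t h_t/t<\infty$.

For $d=1$, A.4 and A.5 admit every $h_t=ct^{-\delta}$ with $0<\delta<1/4$, and also logarithmic bandwidths. Unlike CW, we require a compactly supported kernel and conditionally unbiased payoffs.

Define the *regret* $r_t\equiv\int_A(1-q)\theta_t$, and let $\Pi_t\equiv\prod_{i<t}(1+1/C_i)$. Let $F_j$ be the event that $x_j^*$ is *reinforced infinitely often*, that is, $S_{t+1}(x_j^*)>S_t(x_j^*)$ for infinitely many $t$. Put $F=\bigcup_jF_j$.

**THEOREM 3.1:** Given A.1–A.5, the following hold almost surely.

(i) The limit $W_j=\lim_tS_t(x_j^*)/\Pi_t$ exists and is finite. It is positive if and only if $F_j$ occurs.

(ii) On $F$, the total variation distance between $\theta_t$ and $\sum_jp_j\,N\big(x_j^*,(H_j\log t)^{-1}\big)$ tends to zero. Here the weights $p_j$ are proportional to $W_j(\det H_j)^{-1/2}$ and sum to one.

(iii) On $F$, $r_t\log t\to d/2$.

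Thus on $F$ the ODE gives the right shape, rate and constant. Chance affects only the weights.

## 4. FAMILIES OF TRIALS AND THE SLOW REGIME

Call $\beta_i\equiv Y_iK_{h_i}(\cdot-x_i)$, restricted to $A$, the $i$th *bump*. Then $S_t=S_1+\sum_{i<t}\beta_i$. Using independent auxiliary randomness, assign to trial $t$ the *parent* $i<t$ with probability $\beta_i(x_t)/S_t(x_t)$, and the parent $0$ otherwise. Include past parents in $\mathcal F_t$. This does not change the learning process.

The *family* of $n$ consists of $n$ and its descendants. Its *territory* $\mathcal T_n$ is the closure of the union of the balls with center $x_i$ and radius $h_i$, over all members $i$. Define

$$G\equiv\{\mathcal T_n\cap A^*=\emptyset\ \text{ for all large } n\}.$$

The events $G$ and $F$ are disjoint. On $G$ each $S_t(x_j^*)$ is eventually equal to a random constant $\lambda_j>0$, and we put

$$\omega_j\equiv(2\pi)^{d/2}\lambda_j(\det H_j)^{-1/2},\qquad \omega\equiv\textstyle\sum_j\omega_j .$$

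Let $\mathcal E$ be unit exponential and $\mathcal U$ uniform on $[0,1]$, independent of each other and of the process.

**THEOREM 4.1:** Given A.1–A.5, suppose $\sum_t\ell_t^d/t<\infty$. Let $\Omega'\subset G$ be any event of positive probability. Then (i) and (ii) hold under $P(\cdot\mid\Omega')$.

(i) In distribution,
$$(\log t)^{2/(d+2)}\,r_t\ \Rightarrow\ \mathcal U^{2/d}\,\big[\,\Gamma(2+d/2)\,\mathcal E/\omega\,\big]^{2/(d+2)} .$$

(ii) Let $\hat x_t$ be the vector of marginal medians of $\theta_t$. For each $\eta>0$, the mass of $\theta_t$ within distance $\eta(\log t)^{-1/(d+2)}$ of $\hat x_t$ tends to one in probability. Also, $\hat x_t$ converges in distribution to a point that equals $x_j^*$ with probability $E[\omega_j/\omega\mid\Omega']$.

(iii) Almost surely on $G$, $\limsup_t\int_O\theta_t=1$ for every neighborhood $O$ of every optimal action.

**Remark 4.2:** (a) By (i), the agent's distance from $A^*$ is of order $(\log t)^{-1/(d+2)}$. By (ii), the spread of his strategy is of smaller order. At a typical date he is nearly certain of an action that is slightly wrong.

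(b) The exponent in Theorem 3.1(iii) does not depend on $d$. The exponent here tends to zero as $d$ grows.

## 5. NECESSARY AND SUFFICIENT CONDITIONS FOR THE FAST REGIME

Our main result is the following test.

**THEOREM 5.1:** Given A.1–A.5, $r_t\to0$ almost surely, and:

(i) If $\sum_t\ell_t^d/t=\infty$, then $P(F_j)=1$ for every $j$.

(ii) If $\sum_t\ell_t^d/t<\infty$, then $P(F)>0$ and $P(G)>0$.

Consequently $r_t\log t\to d/2$ almost surely if and only if the series diverges. If $m\ge2$, then $\theta_t$ converges weakly as a probability measure, almost surely, if and only if the series diverges.

For power-law bandwidths there is no third regime.

**THEOREM 5.2:** Given A.1–A.4 with $\delta>0$, we have $0<P(F)<1$, and $G$ is almost surely the complement of $F$.

When $\delta=0$ and the series converges, we have not proved that $P(F\cup G)=1$. Theorem 5.1 does not need this.

The last result shows the cost of a bandwidth much wider than A.5 allows.

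**PROPOSITION 5.3:** Given A.1–A.4, there is $c>0$ such that, almost surely, $\sum_{i<t}r_i/i\ge c\,h_t\log t-O(1)$.

## 6. APPLICATIONS

We maintain A.1 and A.3 throughout, and A.2 in Example 2.3.

**PROPOSITION 6.1:** In Example 2.1, the action $1/2$ is reinforced infinitely often with a probability strictly between zero and one. On that event $r_t\log t\to1/2$ almost surely. Conditionally on its complement, $(\log t)^{2/3}r_t\Rightarrow\mathcal U^2\,[3\mathcal E/(4\lambda)]^{2/3}$, where $\lambda$ is the final strength of the action $1/2$. □

**PROPOSITION 6.2:** In Example 2.2, if $h_t=t^{-1/5}$, then $\theta_t$ converges weakly with a probability strictly between zero and one. When it does not converge, almost surely both point masses, at $1/4$ and at $3/4$, are limit points. If instead $h_t=[\log(t+1)]^{-2}$, then $\theta_t$ converges almost surely to a mixture that gives positive weight to both. □

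**PROPOSITION 6.3:** In Example 2.3 with $\gamma\ne1$, we have $r_t=O(1/\log t)$ almost surely if and only if $1<\gamma\le1+1/d$. □

## 7. SUMMARY

Under our assumptions the kernel automaton always learns to play optimally, but its mean ODE need not give the speed of learning, or even tell us whether the strategy converges. The ODE is almost surely right exactly when (1.2) holds. Bandwidths borrowed from density estimation shrink too quickly for this. With positive probability they leave the agent at the rate of an agent who does not generalize at all.

We leave open the case $\gamma=1$ in Example 2.3, the question after Theorem 5.2, and the extension to heavy-tailed kernels and serially dependent payoff shocks.

## 8. MATHEMATICAL APPENDIX

**Definitions and Notations:**

The letters $c$ and $L$ denote small and large positive nonrandom constants, which may change from line to line. Constants in almost-sure $O(\cdot)$ statements may be random. We write $E_t=E[\cdot\mid\mathcal F_t]$, and $B(x,r)$ for a closed ball. Functions on $A$, including $q$, are zero off $A$. We put $S(f)=\int_ASf$ and $S(B)=S(1_B)$.

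Let $D(x)$ be the distance from $x$ to $A^*$, and let $\Delta=1-q$. On $A$ we have $cD^2\le\Delta\le LD^2$ and $|\nabla q|\le LD$.

Every bump has mass in $[z_0,\bar y]$ for some $z_0>0$, so $ct\le C_t\le Lt$. Put $\sigma_t=\sum_{i<t}1/C_i=\log\Pi_t+O(1)$. Since $E_t(C_{t+1}-C_t)\le1$, Azuma's inequality gives

$$P\big(C_t>C_n+t-n+\varepsilon t\text{ for some }t\ge n\mid\mathcal F_n\big)\le\textstyle\sum_{t\ge n}e^{-c\varepsilon^2t}.\tag{a.1}$$

In particular $\limsup C_t/t\le1$ almost surely.

A.4 gives $h_t=t^{-\delta+o(1)}$ and $h_{t+1}/h_t\to1$. With A.5 it gives $\ell_t\ge ch_t$ and $h_t\log t\le L\ell_{\lceil\sqrt t\rceil}\to0$. Because $\delta<1/(4d)$, we can fix exponents with

$$\tfrac12+d\delta<\kappa<\alpha<b-d\delta,\qquad b<1 .$$

Call a finite measure *unimodal* if it is a mixture of uniform laws on balls centered at $0$, radius zero being allowed. This class is preserved by sums, by convolution with $K_h$, and by multiplication by a nonnegative nonincreasing function of $|x|$. A unimodal $\mu$ satisfies

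$$\mu(B(0,r))\ge(r/R)^d\mu(B(0,R)),\qquad r\le R.\tag{a.2}$$

A *walk with rates* $a_i$ has steps $I_ih_i\zeta_i$. Here $I_i$ is Bernoulli$(a_i)$, $\zeta_i$ has density $K$, and all are independent. We write $\mathbf E$ for expectation over the walk, and use the following fact.

**(S)** *Suppose $c/i\le a_i\le L/i$. For each $R$ there are $k$ and $c_R>0$ such that, for large $t$, the following holds. On the event that exactly $k$ jumps occur at indices in $[t,2t)$, their sum has a sub-probability density of at least $c_Rh_t^{-d}$ on $B(0,Rh_t)$.*

Indeed, for fixed $k$ the probability of exactly $k$ jumps is bounded below. For some fixed $r>0$ and all these indices, $K_{h_i}\ge ch_t^{-d}$ on $B(0,rh_t)$. The $k$-fold convolution of $1_{B(0,r)}$ is bounded below on $B(0,R)$ when $kr>R$.

Finally, define operators on functions on $A$ by

$$T_tf=K_{h_t}*(qf),\qquad P_t=(1-a_t)\,\mathrm{Id}+a_tT_t,\qquad a_t=1/(1+C_t),$$

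and put $P_{n,t}=P_{t-1}\cdots P_n$. These are positive contractions in the supremum norm. Fix a sample path and use the walk with these rates. Iterating the definition gives the Feynman–Kac formula

$$P_{n,t}f(x)=\mathbf E\Big[f(X_n)\prod_{n\le i<t}q(X_i)^{I_i}\Big],\qquad X_i=x+\sum_{i\le k<t}I_kh_k\zeta_k .\tag{a.3}$$

**LEMMA A.1:** Given A.1–A.4, there is $\varepsilon>0$ such that, almost surely,

$$\sup_{t\ge n}\big\|S_t/\Pi_t-P_{n,t}S_n/\Pi_n\big\|_\infty=O(n^\kappa/\Pi_n)=O(n^{-\varepsilon}).$$

In particular $\sup_t\|S_t/\Pi_t\|_\infty<\infty$.

**Proof:** We have $E_i\beta_i=T_iS_i/C_i$. Let $M_t=\sum_{i<t}(\beta_i-E_i\beta_i)$. Each summand is bounded by $Lh_t^{-d}$ and has Lipschitz constant at most $Lh_t^{-d-1}$. Azuma's inequality on a grid of mesh $t^{-2}$, and the Borel–Cantelli lemma, give $\|M_t\|_\infty=O(t^\kappa)$.

The function $\tilde S_t=S_t-M_t$ satisfies

$$\frac{\tilde S_{t+1}}{\Pi_{t+1}}=P_t\frac{\tilde S_t}{\Pi_t}+\frac{T_tM_t}{C_t\Pi_{t+1}} .$$

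So the norm in the lemma is at most

$$\frac{\|M_t\|_\infty}{\Pi_t}+\frac{\|M_n\|_\infty}{\Pi_n}+\sum_{i\ge n}\frac{\|M_i\|_\infty}{C_i\Pi_{i+1}} .$$

By (a.1), $\Pi_i/\Pi_n\ge(i/n)^b$ for all $i\ge n$ once $n$ is large. Since $b>\kappa$, the result follows. □

**LEMMA A.2:** Given A.1–A.5, almost surely there are finite $W_j\ge0$ such that, for all $z\in\mathbb R^d$,

$$S_t\big(x_j^*+z/\sqrt{\sigma_t}\big)/\Pi_t\to W_j\,e^{-z'H_jz/2}.\tag{a.4}$$

Moreover, uniformly in $x\in A$,

$$S_t(x)/\Pi_t=O\big(\exp(-cD(x)^2\log t)\big).\tag{a.5}$$

**Proof:** Put $V_i=\sum_{k\ge i}I_kh_k\zeta_k$. Then $\mathbf E|V_i|^2\le Lh_i\ell_i$, and therefore

$$\mathbf E\sum_{i\ge n}I_i|V_i|^2\le\sum_{i\ge n}a_i\,(h_i^2+Lh_i\ell_i)\le L\ell_n .\tag{a.6}$$

Start (a.3) at $x=x_j^*+z/\sqrt{\sigma_t}$. Then $X_i=x_j^*+y_t+V_i$, where $y_t=z/\sqrt{\sigma_t}-V_t$. Since $\sigma_t\mathbf E|V_t|^2\to0$, we have $\sqrt{\sigma_t}\,y_t\to z$ in probability. Also $\sigma_t^{-1}\sum_{i<t}I_i\to1$ in probability.

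Fix $k>n$. Each $V_i$ has a density, so $x_j^*+V_i\notin\partial A$ almost surely. Hence $S_n(X_n)$ and the factors with $i<k$ converge in probability to their values at $y_t=0$.

For the other factors, put $|v|_H^2=v'H_jv$ and use $-\log q(x_j^*+v)=\frac12|v|_H^2(1+o(1))$. Minkowski's inequality gives

$$\Big|\Big(\sum_{k\le i<t}I_i|y_t+V_i|_H^2\Big)^{1/2}-\Big(\sum_{k\le i<t}I_i\Big)^{1/2}|y_t|_H\Big|\le\Big(\sum_{i\ge k}I_i|V_i|_H^2\Big)^{1/2}.$$

By (a.6) the right side tends to zero as $k\to\infty$, and so does $\sup_{i\ge k}|V_i|$. Let $t\to\infty$ and then $k\to\infty$. Bounded convergence gives

$$P_{n,t}S_n\big(x_j^*+z/\sqrt{\sigma_t}\big)\to e^{-z'H_jz/2}\;\mathbf E\Big[S_n(x_j^*+V_n)\prod_{i\ge n}q(x_j^*+V_i)^{I_i}\Big].$$

The expectation does not depend on $z$. Lemma A.1, with $n\to\infty$, now gives (a.4).

For (a.5) take $n=\lceil\sqrt t\rceil$. By Chernoff's bound, outside an event of probability $Lt^{-c}$ the walk in (a.3) makes at least $k=\lfloor c\log t\rfloor$ jumps. Each has length at most $h_n\le L/\log t$. By Azuma's maximal inequality, the first $k$ jumps take the walk farther than $D(x)/2$ from $x$ with probability at most $2d\exp(-cD(x)^2\log t)$. If they do not, the product in (a.3) is at most $(1-cD(x)^2)^k$.

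Since $D$ is bounded on $A$, we obtain $P_{n,t}1(x)\le L\exp(-cD(x)^2\log t)$. Now apply Lemma A.1. Its error $O(t^{-\varepsilon/2})$ is absorbed by reducing $c$. □

**LEMMA A.3:** Given A.1–A.5, almost surely, if $n^{-\kappa}S_n(B(x_j^*,h_n))$ is unbounded, then $W_j>0$.

**Proof:** Choose $L\ge1$ so that $\underline q(v)\equiv(1-L|v|^2)_+\le q(x_j^*+v)$ for all $v$. Let $n$ be large and $t\ge2n$. Start (a.3) at $x_j^*$ and replace $q$ by this lower bound.

Consider the law of $X_{2n}-x_j^*$, weighted by the factors with $i\ge2n$. It is unimodal and supported in $B(0,1)$. By the calculation in (a.6), its mass is at least $1-L\ell_n\ge1/2$. By (a.2) it gives mass at least $h_n^d/2$ to $B(0,h_n)$.

Apply (S) with $R=2$ to the indices in $[n,2n)$. The $k$ jumps involved stay within $(k+1)h_n$ of $x_j^*$, so their weight is at least $1/2$. Thus $P_{n,t}S_n(x_j^*)\ge c\,S_n(B(x_j^*,h_n))$. Letting $t\to\infty$ in Lemma A.1,

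$$W_j\Pi_n\ge c\,S_n(B(x_j^*,h_n))-O(n^\kappa).\qquad□$$

The next lemma says that a family can travel a distance of order $\ell_n$. The proof adapts the usual block argument for survival of a branching random walk.

**LEMMA A.4:** Given A.1–A.5, $P(W_j>0)>0$. Furthermore, for each $R\ge1$ there is $c_R>0$ such that $W_j>0$ almost surely on the event that

$$|x_n-x_j^*|\le Rh_n+c_R\ell_n\tag{a.7}$$

for infinitely many $n$.

**Proof:** Choose $\varepsilon>0$ with $(1-\varepsilon)^2/(1+\varepsilon)\ge b$. Choose a ball $\mathcal N\subset A$ centered at $x_j^*$ on which $q\ge1-\varepsilon$. Put

$$\mathcal L_if=f+(b/i)\,1_{\mathcal N}\,(K_{h_i}*f).$$

*Step 1: one block.* We claim that there is an integer $\Lambda\ge3$ such that

$$\mathcal L_t\mathcal L_{t+1}\cdots\mathcal L_{\Lambda t-1}\,1_{B(y,h_{\Lambda t})}\ \ge\ \Lambda^\alpha\,1_{B(y,(R+2)h_t)}\tag{a.8}$$

for all large $t$ and all $y$ in the concentric ball of half the radius of $\mathcal N$.

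At a point $x$, the left side equals $\prod_i(1+b/i)=\Lambda^b(1+o(1))$ times a probability. This is the probability that a walk from $x$ with rates $b/(i+b)$, $t\le i<\Lambda t$, ends in $B(y,h_{\Lambda t})$ and makes all its jumps from points of $\mathcal N$. For fixed $\Lambda$ and $x\in B(y,(R+2)h_t)$, the probability of leaving $\mathcal N$ tends to zero uniformly, by Kolmogorov's inequality.

The sum of the steps with $i\ge2t$ has a unimodal law with second moment at most $h_t^2\log\Lambda$. By Chebyshev's inequality and (a.2), it lies in $B(0,h_t)$ with probability at least $c(\log\Lambda)^{-d/2}$. Apply (S), with radius $R+4$, to the steps with $i<2t$. The required probability is then at least

$$c\,(\log\Lambda)^{-d/2}(h_{\Lambda t}/h_t)^d-o(1)\ \longrightarrow\ c\,(\log\Lambda)^{-d/2}\Lambda^{-d\delta},$$

where $c$ depends on $R$ but not on $\Lambda$. Since $\alpha<b-d\delta$, (a.8) holds for large $\Lambda$.

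*Step 2: a moving target.* Put $c_R=1/(8\log\Lambda)$. Suppose that $n$ is large, that (a.7) holds, and that $C_{n+1}\le(1+\varepsilon/2)n$. Let $t_k=\Lambda^k(n+1)$ for $k\ge0$. Since $\ell_{n+1}\le2\log\Lambda\sum_kh_{t_k}$, we have

$$(R+1)\textstyle\sum_kh_{t_k}>Rh_n+c_R\ell_n .$$

So there are points $y_k$ on the segment from $x_n$ to $x_j^*$ with $y_0=x_n$, with $|y_{k+1}-y_k|\le(R+1)h_{t_k}$, and with $y_k=x_j^*$ for all large $k$.

Let $\mu=\varepsilon/(\bar y\Lambda)$. Define

$$f_{t_k}=\mu\Lambda^{-k\alpha}1_{B(y_k,h_{t_k})},\qquad f_t=\mathcal L_tf_{t+1}\quad\text{for all other }t>n .$$

These functions are $\mathcal F_{n+1}$-measurable, supported in $\mathcal N$, and bounded by $\mu\Lambda$. By (a.8), $f_t\le\mathcal L_tf_{t+1}$ for every $t>n$.

*Step 3: a supermartingale.* The variable $J=\beta_t(f_{t+1})$ lies in $[0,\varepsilon]$, so $e^{-J}\le1-(1-\varepsilon)J$. If $C_t\le(1+\varepsilon)t$, then

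$$(1-\varepsilon)E_tJ\ge(b/t)\,S_t\big(1_{\mathcal N}\,K_{h_t}*f_{t+1}\big).$$

Hence

$$E_t\,e^{-S_{t+1}(f_{t+1})}\le e^{-S_t(\mathcal L_tf_{t+1})}\le e^{-S_t(f_t)} .$$

So $e^{-S_t(f_t)}$ is a supermartingale when stopped at the first $t>n$ with $C_t>(1+\varepsilon)t$. By (a.1), the conditional probability that this time is finite tends to zero as $n\to\infty$.

The $n$th bump alone gives $S_{n+1}(f_{n+1})\ge2u$, where $u=\mu\underline y/4$. By the maximal inequality, with conditional probability at least $p\equiv(1-e^{-u})/2$ we have $S_t(f_t)\ge u$ for all $t>n$. In that case

$$S_{t_k}(B(x_j^*,h_{t_k}))\ge(u/\mu)\,(t_k/t_0)^\alpha\quad\text{for large }k,$$

and $W_j>0$ by Lemma A.3.

Thus $P(W_j>0\mid\mathcal F_{n+1})\ge p$ under the conditions of Step 2. Those conditions have positive probability for large $n$, by (a.1) and because $\theta_n>0$. This proves the first assertion. The condition on $C_{n+1}$ holds for all large $n$ almost surely, so Lévy's zero–one law proves the second. □

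**PROOF OF THEOREM 3.1:** (i) The limit exists by (a.4). If $W_j>0$, then $S_t(x_j^*)\to\infty$, so $F_j$ occurs. If $F_j$ occurs, then $|x_n-x_j^*|\le h_n$ infinitely often, and Lemma A.4 applies.

(ii) and (iii). Put $w^*=(2\pi)^{d/2}\sum_jW_j(\det H_j)^{-1/2}$. By (a.5), the convergence (a.4) holds in $L_1$ with weight $1+|z|^2$, when the $j$th rescaled function is restricted to the points nearest to $x_j^*$. Therefore

$$\sigma_t^{d/2}\,C_t/\Pi_t\to w^*,\qquad \sigma_t^{d/2+1}\,S_t(\Delta)/\Pi_t\to(d/2)\,w^* .$$

On $F$ we have $w^*>0$. Since $ct\le C_t\le Lt$, the first limit gives $\sigma_t\sim\log t$. Both assertions follow. □

We turn to families. Let $S_t^n$ be the sum of the bumps $\beta_i$, $i<t$, in the family of $n$, and let $Z_t^n=S_t^n(A)$. For $t>n$,

$$P(t\text{ descends from }n,\ x_t\in dx\mid\mathcal F_t)=S^n_t(x)\,dx/C_t .\tag{a.9}$$

Let $\rho_n=\sup\{|x-x_n|:x\in\mathcal T_n\}$.

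**LEMMA A.5:** Given A.1–A.5, $P(\rho_n\ge r\mid\mathcal F_{n+1})\le\psi_n(r)$, where

$$\psi_n(r)\equiv\min\{1,\ L\exp(-(r-L\ell_n)/h_n)\}.$$

For $\eta\in(0,1]$ we have $\int_A\psi_n(\eta D(x))\,dx\le L\eta^{-d}\ell_n^d$.

**Proof:** Let $u\ge1$. For $t>n$ put

$$R_t=uh_n+L_1\sum_{n<i<t}h_i/i,\qquad \phi_t(x)=\exp\big(-(R_t-|x-x_n|)_+/h_t\big).$$

Since $h_t/h_{t+1}$ is bounded, $K_{h_t}*\phi_{t+1}\le L\phi_{t+1}$, with $L$ independent of $L_1$. On $B(x_n,R_t)$ we have $\phi_{t+1}\le e^{-L_1/t}\phi_t$.

Let $\tau$ be the first $t>n$ at which some member $i<t$ has $|x_i-x_n|+h_i>R_t$. For $t<\tau$ the function $S_t^n$ is supported in $B(x_n,R_t)$. So (a.9) gives

$$E_t\,S_{t+1}^n(\phi_{t+1})\le(1+L/t)\,e^{-L_1/t}\,S_t^n(\phi_t).$$

For large $L_1$, the process $S_t^n(\phi_t)$ stopped at $\tau$ is therefore a supermartingale. It starts at no more than $\bar ye^{1-u}$.

If $\tau<\infty$, then $\phi_\tau\ge\exp(-2h_{\tau-1}/h_\tau)\ge c$ on the support of $\beta_{\tau-1}$, so $S^n_\tau(\phi_\tau)\ge cz_0$. Hence $P(\tau<\infty\mid\mathcal F_{n+1})\le Le^{-u}$. If $\tau=\infty$, then $\rho_n\le uh_n+L_1\ell_n$. This proves the tail bound. The integral bound follows from $h_n\le L\ell_n$. □

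**LEMMA A.6:** Given A.1–A.4, put $g_t^n=E_t(Z_{t+1}^n-Z_t^n)/Z_t^n$ and

$$\chi_n=\sup_{t>n}\Big|\log Z_t^n-\sum_{n<i<t}g_i^n\Big| .$$

Then $P(\chi_n>u\mid\mathcal F_{n+1})\le Le^{-cu}$. The corresponding bound holds for $C_t$ in place of $Z_t^n$.

**Proof:** The process $Z_t^n\exp(-\sum g_i^n)$ is a supermartingale, which bounds the upper deviation.

For the lower deviation let $p=z_0/(2\bar y)$ and

$$\Phi(z)=\int_0^1v^{z/\bar y-p-1}(1-v)^{p-1}dv,\qquad z\ge z_0 .$$

This beta function is convex, is comparable to $z^{-p}$, and satisfies $\Phi(z+\bar y)=(1-p\bar y/z)\Phi(z)$. By convexity, $\Phi(z+J)\le(1-pJ/z)\Phi(z)$ for $0\le J\le\bar y$. So $\Phi(Z_t^n)\exp(p\sum g_i^n)$ is also a supermartingale. Apply the maximal inequality to both processes. For $C_t$, take $z_0\le C_1$ and argue in the same way. □

**PROOF OF THEOREM 4.1:** Let $G_N$ be the event that $\mathcal T_n\cap A^*=\emptyset$ for all $n\ge N$. These events increase to $G$, so we may fix $N$ and assume $\Omega'\subset G_N$. On $G_N$ we have $\lambda_j=S_N(x_j^*)$.

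Call $n\ge N$ a *founder* if its parent is less than $N$, and let $\mathcal J$ be the set of founders. Then

$$S_t=S_N+\sum_{n\in\mathcal J,\,n<t}S_t^n,\qquad P(n\in\mathcal J,\ x_n\in dx\mid\mathcal F_n)=S_N(x)\,dx/C_n .\tag{a.10}$$

*Step 1: the growth of each family.* The function $S_N$ is bounded above and away from zero. By (a.10), Lemmas A.5 and A.6, and the Borel–Cantelli lemmas, the following hold almost surely:

(1) $\rho_n/D(x_n)\to0$ along $\mathcal J$.

(2) Every $\chi_n$ is finite, and $\chi_n=O(\log\log n)$ along $\mathcal J$.

(3) $\sum_{n\in\mathcal J}n^{-a}<\infty$ for each $a>0$.

(4) Each neighborhood of $A^*$ contains $x_n$ for infinitely many $n\in\mathcal J$.

Fact (1) is where we use $\sum\ell_n^d/n<\infty$. Put $\Delta_n=\Delta(x_n)$. By (1) and $|\nabla q|\le LD$, the ratio $\Delta/\Delta_n$ tends to one along $\mathcal J$, uniformly on $\mathcal T_n\cap A$.

By (a.9), $C_ig_i^n$ is at most the average of $q$ under $S_i^n/Z_i^n$. Equality holds when $\mathcal T_n$ is farther than $h_n$ from $\partial A$. So (1), (2) and (4) give, for each $\eta>0$, a family with $\log Z_t^n\ge(1-\eta)\sigma_t-O(1)$. Now $Z_t^n\le Lt$ and $\limsup C_t/t\le1$. It follows that

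$$\sigma_t\sim\log t\quad\text{almost surely.}\tag{a.11}$$

Define the *lag* $e_n(t)=\sigma_t-\log Z_t^n$. It differs by at most $\chi_n$ from $\sigma_{n+1}+\sum_{n<i<t}(1-C_ig_i^n)/C_i$. Recall that $1-\Delta_n\ge\underline y$. As $n\to\infty$ along $\mathcal J$, uniformly in $t>n$, we therefore have

$$e_n(t)\ge(1-o(1))\,\big[(1-\Delta_n)\log n+\Delta_n\log t\big].\tag{a.12}$$

The reverse inequality, with $1+o(1)$, holds when $x_n$ lies in a fixed small neighborhood of $A^*$.

*Step 2: a Poisson limit.* Put $s=\log t$ and $w=s^{d/(d+2)}$. For a founder $n$, let $x^*_{j_n}$ be the optimal action nearest to $x_n$, and set

$$u_n=(\log n)/w,\qquad z_n=s^{1/(d+2)}(x_n-x_{j_n}^*),\qquad v_n=s\Delta_n/w .$$

We use the compensator method (cf. Durrett and Resnick, 1978). Let $f\ge0$ be continuous with compact support on $\{1,\dots,m\}\times[0,\infty)\times\mathbb R^d$. Put $f_n=f(j_n,u_n,z_n)1\{n\in\mathcal J\}$ and $\pi_n=E_n(1-e^{-f_n})$.

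By (a.10), $\pi_n\le L/(nw)$, and $\pi_n=0$ for $n>e^{Lw}$. Thus $\sum\pi_n$ is bounded and $\max\pi_n\to0$. By (a.10) and (a.11), almost surely

$$\sum_n\pi_n\to\sum_jS_N(x_j^*)\iint\big(1-e^{-f(j,u,z)}\big)\,du\,dz\equiv I(f).$$

For each $k\ge N$, the product $\prod_{n\ge k}e^{-f_n}/(1-\pi_n)$ has conditional mean one given $\mathcal F_k$. Each fixed $f_n$ vanishes for large $t$. Hence

$$E\big[e^{-\sum f_n}\,1_{\Omega''}\big]\to E\big[e^{-I(f)}\,1_{\Omega''}\big]$$

for $\Omega''\in\mathcal F_k$, and then for every event $\Omega''$ by approximation. So under $P(\cdot\mid\Omega')$ the points $(j_n,u_n,z_n)$ converge in distribution to a process that, given $\lambda_1,\dots,\lambda_m$, is Poisson with intensity $\lambda_j\,du\,dz$.

A bound on $u_n+v_n$ bounds $(u_n,z_n)$. On bounded sets $v_n=\frac12z_n'H_{j_n}z_n+o(1)$. In the limit process $u+\frac12z'H_jz$ has a unique minimizer, and its second smallest value is strictly larger than its smallest. Let $n(t)$ be the founder that minimizes $u_n+v_n$. Then $(j_n,u_n,v_n)$ at $n=n(t)$ converges in distribution to its value at that minimizer.

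*Step 3: the winner takes all.* Each fixed founder has a compact territory that misses $A^*$. Its lag is therefore at least a positive multiple of $s$ for large $t$, and $s/w\to\infty$. So $S_N$ and any finite set of founders contribute $O(e^{-aw})$ to $C_te^{-\sigma_t}$, for every $a$.

Fix $a$. By (a.12), all sufficiently late founders with $u_n+v_n>a$ satisfy

$$e_n(t)\ge(\underline y/2)\,w\,(u_n+v_n)\ge(\underline y/4)(aw+\log n).$$

By (3), together they contribute $O(e^{-\underline yaw/4})$.

The number of founders with $u_n+v_n\le a$ is bounded in probability. For them $n\to\infty$ and $\Delta_n\to0$ as $t\to\infty$, so $e_n(t)=w\,(u_n+v_n+o(1))$.

Take $a$ large and use the gap found in Step 2. With probability tending to one,

$$Z_t^{n(t)}/C_t\ge1-e^{-\sqrt w}.$$

By Step 1 it follows that $s^{2/(d+2)}r_t=v_{n(t)}+o_P(1)$, and that $\rho_{n(t)}=o_P(s^{-1/(d+2)})$.

*Step 4: the limit law.* Write $v=\frac12z'H_jz$. The expected number of limit points of type $j$ with $u+v\le g$ is $\omega_j\,g^{1+d/2}/\Gamma(2+d/2)$. So the minimum of $u+v$ is $[\Gamma(2+d/2)\mathcal E/\omega]^{2/(d+2)}$, and its type is $j$ with probability $\omega_j/\omega$. Given the minimum $g$, the coordinate $v$ has density proportional to $v^{d/2-1}$ on $(0,g)$. Thus $v=g\,\mathcal U^{2/d}$. This proves (i) and (ii).

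For (iii), let $O$ be a neighborhood of $x_j^*$. Suppose that, for some $\eta>0$, the event $\Omega'=G\cap\{\int_O\theta_t\le1-\eta\text{ eventually}\}$ has positive probability. By (ii), $\liminf_tP(\int_O\theta_t>1-\eta\mid\Omega')>0$, a contradiction. □

**PROOF OF THEOREM 5.1:** (i) Let $c_1$ be the constant of Lemma A.4 for $R=1$. Since $S_n\ge S_1$, we have $P(|x_n-x_j^*|\le c_1\ell_n\mid\mathcal F_n)\ge c\,\ell_n^d/n$ for large $n$. By Lévy's conditional Borel–Cantelli lemma, (a.7) holds infinitely often. So $P(F_j)=1$.

(ii) Lemma A.4 gives $P(F)>0$. For $G$, choose a ball $B\subset A$ and $r>0$ with $D\ge3r$ on $B$. Choose $N_0$ with $h_{N_0}\le r$. For $N>N_0$, the event that $x_i\in B$ for all $N_0\le i<N$ has positive probability. On this event $S_N=S_{N_0}\le L$ on $\{D\le r\}$, with $L$ independent of $N$.

If $G_N$ fails, then some founder has $\rho_n\ge D(x_n)$. On the event just described, (a.10) and Lemma A.5 give

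$$P(G_N^c\mid\mathcal F_N)\le\sum_{n\ge N}\big[L\,\ell_n^d/n+\psi_n(r)\big].$$

Since $h_n\log n\to0$, we have $\psi_n(r)\le n^{-2}$ for large $n$. The sum is thus less than one for large $N$, and $P(G)>0$.

In case (i), $r_t\to0$ by Theorem 3.1. In case (ii), (a.11) gives $C_t/\Pi_t=t^{o(1)}$ almost surely, and then (a.5) gives $r_t\to0$. The two equivalences follow from Theorem 3.1 in case (i). In case (ii) they follow from Theorem 4.1: on $G$ we have $r_t\log t\to\infty$ in probability, and $\theta_t$ does not converge if $m\ge2$. □

**PROOF OF THEOREM 5.2:** Here $\ell_t=t^{-\delta+o(1)}$, so A.5 holds and the series converges. By Theorem 5.1 it suffices to show that $G$ occurs almost surely on $F^c$.

Choose $L_2$ with $e\bar y/C_t\le L_2/t$. Choose $p\ge1$ with $\nu\equiv L_2/p<\delta$, and let $R=p+1$. Call a trial $i$ *distant* if $D(x_i)>Rh_i$. By Lemma A.4, almost surely on $F^c$ there is $N$ such that all trials $i\ge N$ are distant.

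For any $n$ and $t>n$, let $\Psi_t=S_t^n(D^{-p})$ if all members of the family before $t$ are distant, and let $\Psi_t=0$ otherwise. A distant bump satisfies

$$\beta_t(D^{-p})\le\bar y\,(1-1/R)^{-p}D(x_t)^{-p}\le e\,\bar y\,D(x_t)^{-p}.$$

By (a.9), $E_t\Psi_{t+1}\le(1+L_2/t)\Psi_t$. Supermartingale convergence gives $\Psi_t=O(t^{L_2})$ almost surely.

Now work on $F^c$ and fix $n\ge N$. Each member $i$ of the family satisfies $\Psi_{i+1}\ge z_0(2D(x_i))^{-p}$. So there is a random $\eta>0$ such that $D\ge\eta\,i^{-\nu}$ on $B(x_i,h_i)$ for every member $i$. On the other hand, Lemma A.5 and the Borel–Cantelli lemma give $\rho_i\le L(\ell_i+h_i\log i)=i^{-\delta+o(1)}$ for all large $i$.

Choose $T>n$ so large that $\rho_i\le\eta T^{-\nu}/2$ for all $i\ge T$. Every member from date $T$ on belongs to the family of a member $i\ge T$ whose parent is a member before $T$. The point $x_i$ lies in its parent's ball, so $D(x_i)\ge\eta T^{-\nu}$. Hence $D\ge\eta T^{-\nu}/2$ on all of $\mathcal T_n$, and $G_N$ occurs. □

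**PROOF OF PROPOSITION 5.3:** We first bound $T_t$ on $L_2(A)$, using the uncertainty argument of Donoho and Stark (1989). Let $h=h_t\le1$, $\|f\|_2=1$ and $g=qf$. Any density has $1-|\hat K(\xi)|^2\ge c\min(1,|\xi|^2)$, where $\hat K$ is its characteristic function. With $\hat g$ the unitary Fourier transform, Plancherel's theorem gives

$$1-\|T_tf\|_2^2\ \ge\ c\int D^2g^2+c\int\min(1,h^2|\xi|^2)\,|\hat g|^2 .$$

Put $Q=\{D\le\eta\sqrt h\}$ and $Q'=\{|\xi|\le h^{-1/2}\}$. For a small fixed $\eta$ the product of their volumes is at most $1/4$. By the Cauchy–Schwarz inequality, the transform of $g1_Q$ then has norm at most $\|g\|_2/2$ on $Q'$. Hence

$$\|g\|_2/2\le\|g1_{Q^c}\|_2+\|\hat g1_{Q'^c}\|_2 .$$

It follows that $1-\|T_tf\|_2^2\ge ch\|g\|_2^2\ge ch\|T_tf\|_2^2$. So $P_t$ has norm at most $1-ch_t/t$ on $L_2(A)$ for large $t$.

Lemma A.1 with $n=\lceil\sqrt t\rceil$ now gives $C_t/\Pi_t=O(\exp(-ch_t\log t))$. Since $\Delta\ge c$ near $\partial A$, we have $1-E_i(C_{i+1}-C_i)\le Lr_i$ for large $i$. By Lemma A.6,

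$$\log(\Pi_t/C_t)\le L\sum_{i<t}r_i/i+O(1).$$

The two bounds together prove the result. □

**PROOF OF PROPOSITIONS 6.1–6.3:** For 6.1, apply Theorems 3.1, 4.1 and 5.2 with $H_1=2$. Then $\omega=\lambda\sqrt\pi$, and $\Gamma(5/2)=3\sqrt\pi/4$.

For 6.2, the same theorems cover the first bandwidth. For the second, $\ell_t\sim1/\log t$, so Theorems 5.1(i) and 3.1 apply.

For 6.3, if $\gamma>1$ then $\ell_t\sim(\log t)^{1-\gamma}/(\gamma-1)$, and (1.2) holds exactly when $d(\gamma-1)\le1$. Apply Theorems 3.1, 4.1 and 5.1. If $\gamma<1$, Proposition 5.3 gives $\sum_{i<t}r_i/i\ge c(\log t)^{1-\gamma}-O(1)$. But $r_t=O(1/\log t)$ would make this sum $O(\log\log t)$. □
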